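# Time slot scheduling in permutation graphs: a quasi-polynomial approximation scheme, and no polynomial one unless FPT = W[1]

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the weighted coloring problem, the nodes of a graph are partitioned into stable sets, each set costs the largest weight of its nodes, and the total cost is minimized. The problem is polynomial in cographs. For the larger class of permutation graphs, the best ratio known so far was the ratio $e$ valid for all perfect graphs. We show that, for every fixed $\varepsilon>0$, permutation graphs on $n$ nodes admit a $(1+\varepsilon)$-approximation in time $n^{O(\log^4 n)}$. We then show that they admit no polynomial time approximation scheme unless FPT = W[1], even when the weights take eight fixed values. Under the Exponential Time Hypothesis, some constant ratio greater than 1 cannot be achieved in time $n^{o(\log\log n)}$.

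**Keywords:** Weighted coloring; Max-coloring; Batch scheduling; Permutation graphs; Approximation schemes; Parameterized inapproximability.

## 1 Introduction

Let $G=(V,E,w)$ be a graph with $n$ nodes, clique number $\omega$ and positive integer node weights. Nodes are jobs, weights are processing times, and edges join jobs that may not share a time slot. A schedule is a partition $\mathcal S=(S_1,\dots,S_k)$ of $V$ into any number of stable sets. Its cost is

$$C(\mathcal S)=\sum_{i=1}^k \max\{w(v):v\in S_i\}.$$

Following Demange, de Werra, Monnot and Paschos ([6]), we call the problem of minimizing this cost *Time Slot Scheduling* (TSS). It is also known as weighted coloring or max-coloring.

In [6], TSS is shown to be NP-hard in bipartite graphs and in split graphs, and to be solved by a greedy algorithm in cographs. That paper ends by noting that the argument for cographs fails on a path with four nodes. It is natural to ask how much survives in *permutation graphs*, which contain the cographs and, like them, are closed under complementation and substitution. We obtain two results.

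- For every fixed $\varepsilon>0$, TSS in permutation graphs is approximable within $1+\varepsilon$ in time $n^{O(\log n\,\log^3(2\omega))}$, up to a factor polynomial in the length of the weights (Proposition 2).
- There are eight fixed weights and a constant $\varepsilon_0>0$ for which ratio $1+\varepsilon_0$ cannot be achieved in permutation graphs in polynomial time, unless FPT = W[1]. Under the Exponential Time Hypothesis (ETH), it cannot be achieved in time $n^{o(\log\log n)}$ (Proposition 4).

Thus, under ETH, approximation within $1+\varepsilon_0$ is neither polynomial nor NP-hard.

For permutation graphs, Pemmaraju and Raman ([14]) obtained ratio 4, and Epstein and Levin ([8]) improved it to $e$. Both results hold for all perfect graphs, and we know of no better earlier bound for permutation graphs. Bipartite graphs have threshold $8/7$ ([6, 7, 14]). Polynomial time approximation schemes exist for split graphs ([7]), graphs of bounded treewidth ([9]) and interval graphs (Nonner [13]).

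Quasi-polynomial behavior is known for the *exact* solution of TSS in trees (Araujo et al. [2]), which nevertheless have a polynomial scheme. In another area, free games have a quasi-polynomial scheme but, under ETH, no polynomial one (Aaronson et al. [1]).

Our algorithm combines the standard shifting of weights with a dynamic program in the spirit of Arora ([3]). The new part is a dissection that controls the rounding error on all cliques simultaneously.

Our reduction starts from the grid tiling problem of Marx ([12]). It stores numbers in pairs of complementary nondecreasing counters, a device used for instance by Bodlaender et al. ([4]). The new part is a gap amplification that copies the instance only a small number of times in each round. It works because the gadgets become geometrically thinner from left to right.

For graph theoretical terms we refer to Golumbic ([10]), and for parameterized complexity and ETH to Cygan et al. ([5]).

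## 2 General properties

An order is *2-dimensional* if it is the intersection of two linear orders. Equivalently, it is the coordinatewise order on a finite set of points of the plane. Permutation graphs are the comparability graphs of these orders, and the two linear orders can be found in polynomial time ([10]). Cliques are chains, and coloring by height uses $\omega$ colors.

To *substitute* orders $O_v$ for the elements $v$ of an order is to let elements of $O_u$ and $O_v$, for $u\ne v$, compare as $u$ and $v$ do. This preserves 2-dimensionality, since we can substitute in both linear orders. Disjoint union and join are special cases.

Let $w_1>\dots>w_m>w_{m+1}=0$ be numbers that include all the weights. A *typing* gives each node $v$ a type $j$ with $w_j\ge w(v)$. Its *load* $X_j$ is the largest size of a clique of nodes of type $j$. We put $N_j=X_1+\dots+X_j$.

**Lemma 1.** *In a permutation graph, $\mathrm{opt}(G)$ is the minimum over all typings of*

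$$\sum_j w_jX_j=\sum_j (w_j-w_{j+1})N_j .$$

*A typing yields, in polynomial time, a coloring of at most this cost.*

**Proof.** Given a typing, color the nodes of type $j$ with $X_j$ new colors. Given a coloring, give type $j$ to all nodes in classes of weight $w_j$. There are at least $X_j$ such classes. ∎

**Lemma 2.** *Let $V_1,\dots,V_r$ be disjoint linearly ordered sets, called layers. Give each $u\in V_i$, $i<r$, a nonempty interval $[\lambda(u),\rho(u)]$ of successors in $V_{i+1}$. Assume that $\lambda$ and $\rho$ are nondecreasing on each layer, and that every element outside $V_1$ is a successor. Then the order generated by the successor relation is 2-dimensional, and every maximal chain meets every layer.*

**Proof.** The successors of an interval $[u,u']$ form the interval $[\lambda(u),\rho(u')]$. Indeed, let $v$ in the latter interval be a successor of $z$. If $z$ is left of $u$, then $v\le\rho(z)\le\rho(u)$, so $v$ is a successor of $u$. The case where $z$ is right of $u'$ is symmetric. Hence $u\in V_i$ is below $v\in V_{i+j}$ exactly when $\lambda^j(u)\le v\le\rho^j(u)$.

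List the forest with parent map $\lambda$ in postorder, from left to right. Each layer appears from left to right, and $u$ precedes $v$ exactly when $\lambda^j(u)\le v$. List the forest with parent map $\rho$ in postorder, from right to left. Each layer appears reversed, and $u$ precedes $v$ exactly when $v\le\rho^j(u)$. The intersection of the two lists is our order. Finally, every chain extends to a sequence of successors from $V_1$ to $V_r$. ∎

## 3 Approximating weighted coloring in permutation graphs

### 3.1 Dissections and labelings

Place each node in the square of an $n\times n$ grid given by its two ranks. A *path* is a sequence of squares in which each step goes right or up. Every clique lies on a path.

The left and bottom sides of a rectangle are its *entry* sides, and the other two are its *exit* sides. A path in a rectangle *traverses* it if it starts along an entry side and ends along an exit side.

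A *dissection* repeatedly divides a rectangle in two by a horizontal or vertical grid segment, called a *cut*. The resulting rectangles are its *pieces*. It is *complete* if all pieces are unit squares. Put $\Lambda=4\lfloor\log_2 n\rfloor+5$.

**Lemma 3.** *Let $H$ be a real function on the squares of a rectangle $R$, nondecreasing along paths. Let $\alpha<\beta$, and assume that neither the top left nor the bottom right square has its value in $[\alpha,\beta]$. Then $R$ has a dissection such that:*

*(i) on each piece, $H\le\beta$ throughout or $H\ge\alpha$ throughout;*

*(ii) every path crosses at most $\Lambda$ cuts;*

*(iii) a traversing path crosses at most one cut, unless it starts with $H<\alpha$ and ends with $H>\beta$.*

**Proof.** We define two strips along sides of $R$.

- If the top left value is below $\alpha$, let $A$ consist of the columns on which $H\le\beta$ throughout. Otherwise let it consist of the rows on which $H\ge\alpha$ throughout.
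- If the bottom right value is below $\alpha$, let $B$ consist of the rows on which $H\le\beta$ throughout. Otherwise let it consist of the columns on which $H\ge\alpha$ throughout.

Cut off $A$ and then $B\setminus A$, ignoring empty rectangles.

Suppose that a traversing path ends with $H\le\beta$. If it ends in the top row, the top left value is at most $\beta$, hence below $\alpha$, and the path lies in $A$. If it ends in the right column, it lies in $B$ for the same reason. Symmetrically, a traversing path starting with $H\ge\alpha$ lies in $A$ or in $B$. A path cannot re-enter a rectangle, so (iii) holds however the remainder is dissected.

Divide the remainder into a middle column and two parts of at most half its width. Cut all three horizontally, just above the squares of the middle column that have $H\le\beta$. The lower left part, the upper right part and both parts of the column satisfy (i). Treat the upper left and lower right parts recursively by the same bisection.

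A path meets at most one of these last two parts. It therefore meets at most $2+4(\lfloor\log_2n\rfloor+1)$ pieces, which gives (ii). ∎

Fix a typing with $m$ types. For a square $Q$, let $e(Q)\in\mathbb R^m$ be the $j$th unit vector if $Q$ holds a node of type $j$, and zero if $Q$ is empty. Vectors are compared and rounded coordinatewise.

A *labeling* of a rectangle gives a vector $g(f)\in\mathbb R^m$ to each side $f$ of each of its unit squares. It is *valid* if

$$g(f')\ge g(f)+e(Q) \tag{1}$$

whenever $f$ is an entry side and $f'$ an exit side of a square $Q$. Validity is preserved if we lower labels on the entry sides of the rectangle or raise labels on its exit sides. A labeling is *$s$-simple* if, for some complete dissection, $\lfloor g\rfloor$ changes at most $s$ times along each cut.

A *potential* is a map $h$ from squares to $\mathbb R^m$ with $h(Q')\ge h(Q)+e(Q')$ for each step $Q\to Q'$. We write $H=\sum_j h_j$ and call $\max H-\min H$ the *spread* of $h$.

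Let $0<\delta\le1$, and set

$$p=\lceil\log_2(3m\omega)\rceil,\qquad \gamma=\frac{\delta}{8mp},\qquad \mu=\frac{\gamma}{16p^2\Lambda},\qquad s=\lceil 2/\mu\rceil+m .$$

For $0\le i\le p$, define

$$L_i=\Big(\frac{2p}{p+1}\Big)^i,\qquad 1+m\gamma_i=(1+m\gamma)^i,\qquad a_0=0,\quad a_i=2a_{i-1}+\mu L_i .$$

Since $a_i/L_i=(1+1/p)\,a_{i-1}/L_{i-1}+\mu$, we have

$$a_i\le 2p\mu L_i,\qquad 1+m\gamma_i\le \exp(\delta/8). \tag{2}$$

**Lemma 4.** *Let $0\le i\le p$, let $h$ be a potential of spread at most $L_i$ on a rectangle $R$, and put $u=h+\gamma_iH\mathbf 1$. Then $R$ has a valid $s$-simple labeling whose boundary label next to a square $Q$ is $u(Q)-e(Q)$ on the entry sides and $u(Q)+a_i\mathbf 1$ on the exit sides.*

**Proof.** For $i=0$, label the exit sides of every square $Q$ by $h(Q)$. This is valid. Along any cut, each coordinate is monotone and varies by at most 1, so $\lfloor g\rfloor$ changes at most $m$ times.

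Let $i\ge1$, put $L=L_i$, and let $H$ take its values in $[c,c+L]$. There are three disjoint closed intervals of length $L/(8p)$ within distance $L/(4p)$ of $c+L/2$. One of them, $[\alpha,\beta]$, avoids the two corner values. Apply Lemma 3, and set

$$a=\frac{a_{i-1}+\mu L}{1+m\gamma_{i-1}} .$$

By (2), $a\Lambda\le 2p\mu L\Lambda=\gamma(\beta-\alpha)$.

Let $\varphi(Q)$ be the maximum of

$$\gamma H(Q_0)+a\cdot(\text{number of cuts crossed})$$

over all paths to $Q$ from a square $Q_0$ along an entry side of $R$. Then:

- $\varphi$ is nondecreasing along paths, and increases by at least $a$ across each cut;
- $\varphi\ge\gamma H$ along the entry sides;
- $\varphi\le\gamma H+a$ along the exit sides, by (ii) and (iii) of Lemma 3;
- $\varphi$ varies on $R$ by at most $\gamma L+a\Lambda\le2\gamma L$.

Thus $h'=h+\varphi\mathbf 1$ is a potential. On each piece its spread is at most

$$\frac L2+\frac L{4p}+2m\gamma L\le L_{i-1}.$$

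Apply the induction hypothesis to $h'$ on every piece. The role of $u$ is then played by

$$u'=h+\big(\gamma_{i-1}H+(1+m\gamma_{i-1})\varphi\big)\mathbf 1 .$$

As $\gamma_i=\gamma_{i-1}+(1+m\gamma_{i-1})\gamma$, we have $u'\ge u$ along the entry sides of $R$, and $u'+a_{i-1}\mathbf 1\le u+a_i\mathbf 1$ along its exit sides. We may therefore impose the required boundary labels.

If a step $Q\to Q'$ crosses a new cut, then

$$u'(Q')-e(Q')\ge u'(Q)+(a_{i-1}+\mu L)\mathbf 1 .$$

Label the common side by $u'(Q)+a_{i-1}\mathbf 1$, rounded up to multiples of $\mu L$. This raises an exit label of one piece and lowers an entry label of the other, so validity is preserved.

Along a new cut, the coordinates of $u'$ are monotone. Their sum varies by at most $(1+m\gamma_{i-1})(1+2m\gamma)L\le2L$. Hence the label changes at most $2/\mu+m\le s$ times. ∎

### 3.2 A positive result

**Proposition 1.** *Consider a permutation graph with $m$ types, a vector $b\in\{0,\dots,\omega\}^m$, and $0<\delta\le1$. In time $n^{O(m^2\delta^{-1}\log n\,\log^3(2m\omega))}$, one can either find a typing with $X_j\le b_j+\delta\omega$ for all $j$, or conclude that no typing has $X\le b$.*

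**Proof.** A *state* is a rectangle with boundary labels in $\{0,\dots,2\omega\}^m$ that change at most $s$ times on each side. There are $n^{O(ms)}$ states.

A state on a unit square is *feasible* if (1) holds for some admissible type of its node, or with $e(Q)=0$ if it has no node. A larger state is feasible if some cut, with some labels on it, divides it into two feasible states. We compute all feasible states in order of area.

We then test the whole grid with entry labels $0$ and exit labels $\lfloor b+\delta\omega\mathbf 1\rfloor$. If this state is feasible, we recover a typing and a valid labeling. Summing (1) along a traversing path that contains a given clique proves $X_j\le b_j+\delta\omega$.

Conversely, suppose that some typing has $X\le b$. Let $h_j(Q)$ be the largest size of a clique of type $j$ in the squares weakly below and left of $Q$. This is a potential with $e(Q)\le h(Q)\le b$, and $m\omega\le L_p\le6m\omega$. Apply Lemma 4 with $i=p$. The entry labels are nonnegative, and (2) gives

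$$\gamma_pH+a_p\le\delta\omega/4+12p\mu m\omega\le\delta\omega .$$

Lower the entry labels to $0$, raise the exit labels to $b+\delta\omega\mathbf 1$, and round all labels down. This preserves (1), and by (1) all labels lie between $0$ and $2\omega$. The dissection witnessing $s$-simplicity shows that the tested state is feasible. ∎

For $0<\varepsilon\le1$, put $q=\lceil8/\varepsilon\rceil$, $m=q^{q+1}$ and $\delta=1/m^2$. Algorithm PERM_SCHEME performs the following steps for $r=0,\dots,q-1$ and returns the best coloring found.

1. Divide the nodes into groups by weight, using as breakpoints the numbers $q^i$ with $i\ge0$ and $i\equiv r \pmod q$. A weight equal to a breakpoint goes to the upper group.
2. In a group of smallest weight $w_0$, round the weights up to multiples of $w_0/q$. The first $m$ multiples serve as the types.
3. Apply Proposition 1 to this group for every $b$, and keep the cheapest coloring given by Lemma 1.
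4. Combine the colorings of the groups, using disjoint sets of colors.

**Proposition 2.** *For fixed $\varepsilon>0$, PERM_SCHEME approximates TSS in permutation graphs within $1+\varepsilon$. It runs in time $n^{O(\log n\,\log^3(2\omega))}$, up to a factor polynomial in the length of the weights.*

**Proof.** Split an optimal color class of weight $W$ among the groups. The extra cost is at most the sum of the breakpoints not exceeding $W$. Summed over all $r$, this is at most $2W$. So, for some $r$, the optima of the groups add up to at most $(1+2/q)\,\mathrm{opt}(G)$.

Consider a group $G'$ with clique number $\omega'$. Step 2 multiplies its optimum by at most $1+1/q$. Step 3 adds at most

$$m\cdot q^qw_0\cdot\delta\omega'=w_0\omega'/q\le\mathrm{opt}(G')/q .$$

The overall ratio is at most $(1+2/q)^2\le1+\varepsilon$. The running time follows from Proposition 1. ∎

## 4 An inapproximability result

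We reduce from the following problem, denoted by GRID. We are given $k\ge2$ and nonempty tables $R_{xy}$, $1\le x,y\le k$, of pairs of $d$-bit strings. Do there exist strings $a_1,\dots,a_k,b_1,\dots,b_k$ with $(a_y,b_x)\in R_{xy}$ for all $x,y$?

Taking equality for $x=y$ and adjacency for $x\ne y$ encodes $k$-CLIQUE in a graph with at most $2^d$ nodes. Hence GRID cannot be solved in time $f(k)2^{O(d)}$ for any computable $f$, unless FPT = W[1].

### 4.1 An auxiliary list problem

We use eight colors $P_0,P_1,P_2,Q_0,Q_1,Q_2,T,Z$, with subscripts taken modulo 3.

A *list instance* is a 2-dimensional order whose elements are called *items*. Each item $v$ has a list of one or two colors, a *thickness* $t(v)\ge0$, and a positive *grade* $g(v)\ge t(v)$. Every maximal chain must have total grade 3. Grades are needed only in Section 4.4. *Scaling* an instance multiplies all thicknesses and grades by a common factor.

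A *choice* gives each item a color from its list; comparable items may receive the same color. The load $Y_A$ is the largest total thickness of a chain of items of color $A$. The *value* of the choice is

$$Y_Z+16\sum_{A\ne Z}Y_A .$$

When all loads equal 1, the value is 113.

**Proposition 3.** *From an instance of GRID one can construct, in time $(kd)^{2^{O(k)}}2^{O(d)}$, a list instance such that:*

*(i) if the answer is yes, some choice has all loads at most 1;*

*(ii) if the answer is no, every choice has value at least $113+1/128$.*

*All thicknesses and grades are multiples of $1/K$, for an integer $K=2^{2^{O(k)}}$ depending only on $k$.*

We prove this by iterating a transformation $I\mapsto I'$ of list instances. It preserves (i), and slightly increases the minimum value when the answer is no.

### 4.2 The construction

Put $D=2k+1$ and $M=4^d$. List each table as rows $0,\dots,M$, with repetitions.

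**Time.** A horizontal time axis is divided into *blocks*, numbered from 0.

- Six consecutive blocks $6i,\dots,6i+5$ form a *round*.
- $M+1$ rounds form a *segment*, within which they are numbered $0,\dots,M$.
- $2d+2$ segments form a *phase*. The phases are numbered $-k,\dots,6k$.

**Cells.** There are $D$ copies of the time axis, called *levels* $1,\dots,D$. For integers $x,y$, the *cell* $(x,y)$ consists of the phases $3x-y,\dots,3x-y+3$ on level $x+y$, as far as these exist. The cells partition each level. A cell is *active* if $1\le x,y\le k$.

For a phase $p$ and a cell $C=(x,y)$, put

$$\theta_p=\frac{2^{-p-k-4}}{D},\qquad \tau(C)=\theta_{3x-y}.$$

If $C$ contains phase $p$, then

$$\theta_p\le\tau(C)\le8\theta_p\le\frac1{2D}. \tag{3}$$

**Windows.** *Gap* $\ell$ lies just above level $\ell$. It is *open* in the phases $p\equiv\ell+1\pmod 2$ and *closed* in the others.

In an open phase, the $2d$ segments other than the first and last are the *short windows* of the gap. We index them by $(r,c)\in\{1,\dots,d\}\times\{0,1\}$. The maximal runs of remaining segments are the *long windows*. Two facts follow.

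- **(W1)** If a gap is closed in phase $p<6k$, one long window contains phase $p$ and the first round of phase $p+1$.
- **(W2)** Two consecutive gaps never pass from one window to the next at the same time.

The gap above $(x,y)$ is open in the second phase of this cell, where it faces $(x,y+1)$, and in the fourth, where it faces $(x+1,y)$. The gap below is open in the first and third phases.

For a short window $z$ with cell $C$ below and cell $C'$ above, put

$$\kappa(z)=\tfrac12\max\{\tau(C),\tau(C')\}.$$

For gap $D$, define $C'$ as if there were one more level. Since $\tau(C')$ is $2\tau(C)$ or $\tau(C)/8$, we have $\kappa(z)\le\tau(C)$.

**The skeleton.** On each level, block $j$ has *slots* $(j,0),\dots,(j,M)$. Slots $(j,x)$ and $(j+1,y)$ are *linked* if they belong to the same cell and $y\le x$. There is also one *filler* $F(z,C)$ for each window $z$ of gap $\ell$ and each cell $C$ of level $\ell$ that overlaps $z$ in time.

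Level $\ell$ contributes three consecutive layers, each ordered by time, with slots ordered lexicographically.

1. The first consists of the slots of even blocks. The successors of such a slot are the slots linked to it.
2. The second consists of the slots of odd blocks. The successor of such a slot is the filler $F(z,C)$ whose window and cell contain its block.
3. The third consists of the fillers. For $\ell<D$, the successors of $F(z,C)$ are all slots of level $\ell+1$ in the even blocks of $z$.

Lemma 2 applies, so this skeleton is 2-dimensional. On each level, a maximal chain uses two linked slots and a filler, all belonging to one cell. We obtain $I'$ by substituting items into the skeleton. Fix a cell $C$ and write $\tau=\tau(C)$.

**Contents of fillers.** The filler $F(z,C)$ receives a copy of $I$ scaled by $1/D-\tau$, and one item above this copy. That item has list $\{Z\}$ and grade $\tau$. Its thickness is $\tau$ if $z$ is long, and $\tau-\kappa(z)$ if $z$ is short.

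**Counters.** Slot $(j,x)$ receives a *$P$-counter item*, with list $\{P_{j-1},P_j\}$ if $x\ge1$ and $\{P_j\}$ if $x=0$. It receives a $Q$-counter item defined in the same way. Each slot $(6i+4,0)$ also receives an item with list $\{T\}$. All these items have thickness $\tau$. Therefore:

- **(F)** For every color $A\ne Z$, every round of $C$ contains an item of thickness $\tau$ with list $\{A\}$.

**Clauses.** In block $j$, a *literal* $[P\ge x]$ is an item of slot $(j,x)$ with list $\{P_j,T\}$. A literal $[P<x]$ is an item of that slot with list $\{P_{j-1},T\}$. Literals for $Q$ are defined similarly.

A *clause* consists of a $P$-literal, a $Q$-literal and a third item, each of thickness $\tau/2$. To place it in the round starting at block $6i$, put the literal with the larger threshold $x$ in block $6i+1$, breaking ties arbitrarily. Put the other literal in block $6i+2$, and put the third item above it in the same slot. The three items form a chain.

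The last two items have grade $\tau/2$, and all other items in slots have grade $\tau$. There are no other comparabilities inside a slot.

A row $(a,b)$ of the table of an active cell $(x,y)$ *sends* $a$ to the cells $(x\pm1,y)$ and $b$ to the cells $(x,y\pm1)$. Consider a short window $(r,c)$ between two active cells. A row of the lower cell *requests* this window if bit $r$ of the string it sends to the other cell is $c$. A row of the upper cell requests it if the corresponding bit is $1-c$. Thus two rows send each other equal strings exactly when they request no common window.

An active cell receives the following clauses, at most one per round.

- In round $i$ of its first segment, for $0\le i<M$: the literals $[P\ge i+1]$ and $[Q\ge M-i]$, and a third item with list $\{T\}$.
- In round $i$ of each window requested by its row $i$: the literals $[P<i]$ and $[Q<M-i]$, and a third item with list $\{Z,T\}$. This item is called a *port* of the window.

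This completes $I'$. A maximal chain collects grade $3\tau+3(1/D-\tau)=3/D$ on each level, so $I'$ is a list instance. It consists of $O(k^2d)$ copies of $I$ and $k^22^{O(d)}$ further items.

### 4.3 Analysis of the construction

**Lemma 5.** *If the answer to GRID is yes and $I$ has a choice with all loads at most 1, then so does $I'$.*

**Proof.** Use the given choice in every copy of $I$. In an active cell let $i^*$ be the row used by a solution; in other cells let $i^*=0$.

Color the $P$-counter item of $(j,x)$ with $P_j$ if $x\le i^*$, and with $P_{j-1}$ otherwise. Do the same for $Q$, with $M-i^*$ in place of $i^*$. Counter items in linked slots get different colors.

Interpret the literals by setting $P=i^*$ and $Q=M-i^*$. Every clause has a true literal, except for the clauses with a port that belong to row $i^*$. In those clauses, color the port $Z$. In every other clause, give one true literal its color other than $T$. This is also the color of a counter item in its slot, with which it is incomparable. Color all remaining clause items $T$.

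Consider a maximal chain and a color $A\ne Z$. On each level, the two slots contribute thickness at most $\tau$ in color $A$. For $A=T$, this holds because each clause has two items of color $T$, and block $6i+4$ is not next to a block containing clause items. The filler contributes at most $1/D-\tau$. Hence $Y_A\le1$.

If the chain contains a port of $z$, it passes through the filler of $z$, since the port lies in an inner block of its round. At most one of the two cells at $z$ colors a port of $z$ with $Z$, and it colors only one. This port has thickness at most $\kappa(z)$, the amount removed from the $Z$-item of the filler. Hence $Y_Z\le1$. ∎

For a choice on $I'$, a *conflict* is one of the following configurations in active cells:

- **(a)** two items of the same color in linked slots, at least one of them a counter item;
- **(b)** a clause whose three items all have color $T$;
- **(c)** two ports of the same window, one in each of its two cells, both of color $Z$.

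A conflict of kind (a) or (b) in a cell $C$ is a chain of thickness at least $3\tau(C)/2$ in a single color other than $Z$.

**Lemma 6.** *If the answer to GRID is no, every choice on $I'$ has a conflict.*

**Proof.** Suppose there is no conflict, and fix an active cell. Call a counter item of block $j$ *advanced* if its color has subscript $j$. Counter items in position 0 are always advanced. By (a), if any item of slot $(j,x)$ has color $P_j$, then the $P$-counter items in position $x$ are advanced in all later blocks of the cell. The same holds for $Q$.

Let $i$ be the largest $x$ such that a literal $[P\ge x]$ is not colored $T$, or 0 if there is none. If $i<M$, then $[P\ge i+1]$ has color $T$, so by (b) the literal $[Q\ge M-i]$ does not. Thus, after the first segment, the $P$-counter items in position $i$ and the $Q$-counter items in position $M-i$ are advanced.

By (a), all literals $[P<i]$ and $[Q<M-i]$ then have color $T$. By (b), the cell has a port of color $Z$ in every window requested by row $i$.

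Select such a row in each active cell. By (c), neighboring cells send each other equal strings. The selected rows therefore solve GRID, a contradiction. ∎

The next lemma is the amplification step. A chain through a conflict gains a little there, but loses some of the excess of $I$ at each cell it crosses. We route the chain toward later phases in both vertical directions, so that these losses form a geometric series.

**Lemma 7.** *Let the answer to GRID be no, and let $0\le E\le1/128$. If every choice on $I$ has value at least $113+E$, then every choice on $I'$ has value at least $113+E+\theta_{3k+2}/4$.*

**Proof.** A *route* is a sequence of rounds $\rho_1,\dots,\rho_D$ such that $\rho_\ell$ and $\rho_{\ell+1}$ lie in the same window of gap $\ell$. Let $C_\ell$ and $F_\ell$ be the cell and the filler of level $\ell$ that contain $\rho_\ell$, and put $\tau_\ell=\tau(C_\ell)$.

The fillers $F_\ell$ form a chain. Every slot of level $\ell$ in round $\rho_\ell$ lies below $F_\ell$ and, if $\ell>1$, above $F_{\ell-1}$.

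Fix a choice on $I'$ and one of its conflicts. We first select a phase $p$, a gap $h$ open in $p$, and rounds $\rho_h,\rho_{h+1}$ in phase $p$.

For kind (c), take the gap of the window and the rounds of the two ports.

For kind (a) or (b), the conflict occupies an even and an odd slot of one cell, on some level $\ell$. There is a round $\rho$ of this cell that lies both in the window below the even slot and in the window above the odd slot. This is clear if the two slots are in the same round. Otherwise they are in consecutive rounds, and one of these works by (W2). Let $p$ be the phase of $\rho$. Let $h$ be the one of the gaps $\ell-1,\ell$ that is open in $p$, and put $\rho_h=\rho_{h+1}=\rho$.

In all cases $p\le3k+2$ and $1\le h\le 2k$. For $i\ge1$, let $\rho_{h-i}$ and $\rho_{h+1+i}$, whenever these levels exist, be the first round of phase $p+i$. These phases exist because $p+i\le5k+1$.

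By (W1) this is a route, and all its windows are long except possibly the one in gap $h$. Each item of the conflict lies between the two fillers of the route that surround its level. By (3),

$$\sum_\ell\tau_\ell\le2\sum_{i\ge0}8\theta_{p+i}=32\theta_p. \tag{4}$$

Let $\kappa=\kappa(z)$ if the window $z$ of the route in gap $h$ is short, and $\kappa=0$ otherwise. By (3), $\kappa\le4\theta_p$.

Let $Y_A^\ell$ be the load of color $A$ in the scaled copy of $I$ in $F_\ell$. Concatenate heaviest chains of these copies with the items given by (F), or with the $Z$-items of the fillers. This gives

$$Y_A\ge\sum_\ell(Y_A^\ell+\tau_\ell)\quad(A\ne Z),\qquad Y_Z\ge\sum_\ell(Y_Z^\ell+\tau_\ell)-\kappa .$$

A conflict of kind (a) or (b) can replace one item given by (F). This improves one of the first seven bounds by at least $\theta_p/2$. After subtracting $\kappa$, the gain in value is at least $8\theta_p-\kappa\ge4\theta_p$.

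The ports of a conflict of kind (c) can be added to the $Z$-chain. After subtracting $\kappa$, the gain is $\frac12\min\{\tau_h,\tau_{h+1}\}\ge\theta_p/2$.

In both cases, by (4), the value is at least

$$\sum_\ell\Big[(113+E)\Big(\frac1D-\tau_\ell\Big)+113\,\tau_\ell\Big]+\frac{\theta_p}2\ \ge\ 113+E-32E\theta_p+\frac{\theta_p}2\ \ge\ 113+E+\frac{\theta_p}4 .$$

Since $\theta_p\ge\theta_{3k+2}$, the lemma follows. ∎

**Proof of Proposition 3.** Start with eight incomparable items of thickness 1 and grade 3, one for each singleton list. All loads equal 1. Apply the transformation $J=2^{4k+1}D$ times. Since $J\theta_{3k+2}/4=1/128$, Lemmas 5 and 7 give (i) and (ii).

The result has at most $(O(k^2d))^{J+1}2^{O(d)}$ items. All new thicknesses, grades and scaling factors are multiples of $1/(2^{7k+5}D)$. We can therefore take $K=(2^{7k+5}D)^J$. ∎

### 4.4 From lists to weights

A thick item cannot simply be replaced by a clique, because the nodes of a clique may be shared among several types. We need a graph that forces one of two alternatives to hold in full.

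**Lemma 8.** *Let $A<B$ be types, and let $\sigma\ge1$, $a\ge3\sigma$ and $b\ge a+\sigma$ be integers. One can construct a permutation graph $\mathrm{OR}(A,B,a,b,\sigma)$ with $O(b^2)$ nodes, of weights $w_A$ and $w_B$, such that:*

*(i) every typing has $N_A\ge a$ or $N_B\ge b$;*

*(ii) some typing has loads at most $X$, for every nonnegative integer vector $X$ whose partial sums satisfy $(N_A,N_B)\ge(a,b-\sigma)$ or $(N_A,N_B)\ge(a-\sigma,b)$.*

**Proof.** First let $a=3\sigma$ and $b=4\sigma$. Put $L=2\sigma+3$ and take the following points, ordered coordinatewise.

| Node | Point | Weight | Range |
|---|---|---|---|
| $c_{xy}$ | $(Lx+2y+1,\ 2y)$ | $w_B$ | $0\le x<\sigma,\ 0\le y\le\sigma$ |
| $r_{xy}$ | $(Lx+L-1,\ 2y)$ | $w_A$ | $0\le x<\sigma,\ 0\le y\le\sigma$ |
| $u_{xy}$ | $(Lx+2y,\ 2y+1)$ | $w_A$ | $0\le x\le\sigma,\ 0\le y<\sigma$ |

Indices are nondecreasing along chains. Among nodes with equal indices, the only comparability is $c_{xy}<r_{xy}$. Also, $r_{xy}$ is incomparable with $c_{x,y+1}$ and with $u_{x,y+1}$. Hence the following two colorings are proper.

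- Give $c_{xy}$ and $u_{xy}$ color $2x+y+1$, and give $r_{xy}$ color $2x+y+2$. This uses $3\sigma$ colors.
- Give $r_{xy}$ and $u_{xy}$ color $x+y+1$, and give $c_{xy}$ color $x+y+1$ from a second palette. This uses $2\sigma$ classes of weight $w_A$ and $2\sigma$ classes of weight $w_B$.

To obtain (ii), take the appropriate coloring and assign its classes, heaviest first, to the types $1,2,\dots$, with at most $X_j$ classes of type $j$.

For (i), call a node *high* if its type is at most $A$, and *low* otherwise. A high chain has at most $N_A$ nodes, and a low chain has at most $N_B-N_A$.

Walk from $(0,0)$ to $(\sigma,\sigma)$ as follows. While $x,y<\sigma$, step right if $c_{xy}$ is high and up if it is low. Then follow the boundary. A right step from $(x,y)$ collects $c_{xy}$ and $r_{xy}$. An up step collects $u_{xy}$ and, if $x<\sigma$, also $c_{xy}$.

Nodes collected at one step lie below all those collected later. The two nodes of a right step are comparable. If an up step collects two nodes, one is high and one is low. So the collected high nodes form a chain, and so do the collected low nodes.

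If the walk reaches $x=\sigma$ first, it collects $3\sigma$ high nodes, so $N_A\ge3\sigma$. Otherwise every step collects two nodes, so $N_B\ge4\sigma$.

For general $a$ and $b$, join this graph to a clique with $a-3\sigma$ nodes of weight $w_A$ and $b-a-\sigma$ nodes of weight $w_B$. This adds at least $a-3\sigma$ to $N_A$ and $b-4\sigma$ to $N_B$. The two colorings extend by singleton classes. ∎

**Proposition 4.** *There are eight fixed positive integers and a constant $\varepsilon_0>0$ such that, in permutation graphs with weights among these integers, TSS cannot be approximated within $1+\varepsilon_0$:*

*(i) in time $f(\omega)n^{O(1)}$ for any computable $f$, unless FPT = W[1];*

*(ii) in time $n^{o(\log\log n)}$, unless ETH fails.*

**Proof.** Number the colors $1,\dots,8$. Let $\nu_A\in\{1,16\}$ be the coefficient of $Y_A$ in the value of a choice. Put

$$R=10^5,\qquad U=R^8,\qquad \lambda_A=\nu_AR^{8-A},\qquad w_A=\lambda_A+\dots+\lambda_8 .$$

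Take the instance of Proposition 3 and scale it by $K$. Every maximal chain now has grade $3K$. We build $G$ by substituting, for each item of thickness $t$ and grade $g$, the disjoint union of two graphs. Write $n_A=3AUg+tR^A$.

- The first graph is a clique with $3Ug$ nodes of each of the eight weights.
- If the list is $\{A\}$, the second graph is a clique with $n_A$ nodes of weight $w_A$. If the list is $\{A,B\}$ with $A<B$, it is $\mathrm{OR}(A,B,n_A,n_B,Ug)$.

Then $G$ is a permutation graph. For any typing, its load $X_j$ is the maximum, over chains of items, of the sum of the loads $X_j$ of the substituted graphs. Put $C_0=9U\sum_AA\lambda_A$.

Suppose the answer to GRID is yes. Take a choice with all loads at most $K$. For an item of color $A$, the substituted graph has a typing with loads at most

$$3Ug+tR^A\ \text{ in type }A,\qquad 3Ug\ \text{ in every other type}.$$

This is clear for the cliques. For the graph OR it follows from Lemma 8(ii), because $tR^j\le Ug$ for all $j$. In $G$ we obtain $X_j\le9UK+KR^j$, and hence $N_A\le9AUK+KR^A(1+2/R)$. By Lemma 1,

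$$\mathrm{opt}(G)\le K\big(C_0+U(113+226/R)\big). \tag{5}$$

Suppose the answer is no, and take any typing of $G$. Each substituted graph has $N_j\ge3jUg$ for all $j$, because of its first clique. It also has $N_A\ge3AUg+tR^A$ for some $A$ in the list of its item; for lists of size two this is Lemma 8(i). Give the item such a color $A$.

For each $A$, extend a heaviest chain of color $A$ to a maximal chain of items. Summing along it gives $N_A\ge9AUK+R^AY_A$ in $G$. The choice has value at least $K(113+1/128)$, so Lemma 1 gives

$$\mathrm{opt}(G)\ge K\big(C_0+U(113+1/128)\big). \tag{6}$$

Since $226/R<1/128$, the ratio of the bound in (6) to the bound in (5) is an absolute constant greater than 1. Choose $\varepsilon_0>0$ with $1+\varepsilon_0$ below it. A $(1+\varepsilon_0)$-approximation then decides GRID.

Each substituted graph has $O(K^2)$ nodes, and a chain has at most $3K$ items. Thus $\omega$ is bounded by a computable function of $k$, and

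$$n\le K^2\,(O(k^2d))^{J+1}\,2^{O(d)},\qquad J=2^{4k+1}(2k+1). \tag{7}$$

As $d^{J+1}\le(J+1)!\,\exp(d)$, we have $n\le f_1(k)2^{O(d)}$ for a computable $f_1$. This proves (i).

For (ii), recall that under ETH, 3-colorability of graphs with $s$ nodes cannot be decided in time $2^{o(s)}$ ([11]). Divide the nodes into $k=\lfloor(\log_2s)/10\rfloor$ groups of nearly equal size. Encode a 3-coloring of a group with $d=O(s/\log s)$ bits.

Let $R_{xy}$ consist of the compatible pairs of proper 3-colorings of groups $y$ and $x$, where compatible means equal if $x=y$. If a table is empty, the graph is not 3-colorable. Otherwise we have an equivalent instance of GRID.

Now $J=O(s^{0.4}\log s)$, so (7) gives $\log n=O(s/\log s)$. An approximation in time $n^{o(\log\log n)}$ would therefore decide 3-colorability in time $2^{o(s)}$. ∎

**Corollary 1.** *TSS in permutation graphs has no polynomial time approximation scheme unless FPT = W[1]. Under ETH, approximating it within $1+\varepsilon_0$ is neither possible in polynomial time nor NP-hard.*

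**Proof.** The lower bounds follow from Proposition 4. If the approximation were NP-hard, Proposition 2 would give quasi-polynomial algorithms for all of NP, contradicting ETH. ∎

**Remark 1.** The exact problem is strongly NP-hard in permutation graphs. Given an instance of vertex cover on $\{1,\dots,m\}$, put $w_i=m+1-i$. Take the disjoint union of a clique with three nodes of each weight and, for each edge $ij$ with $i<j$, the graph $\mathrm{OR}(i,j,3i+1,3j+1,1)$. By Lemmas 1 and 8, the optimum is $\sum_i3i$ plus the size of a minimum vertex cover.

**Remark 2.** Two quantitative questions remain open. Our constant $\varepsilon_0$ is extremely small, so the best polynomial time ratio is only known to lie between $1+\varepsilon_0$ and $e$, assuming FPT ≠ W[1]. There is also a gap between the exponent $O(\log^4n)$ of the scheme and the exponent $o(\log\log n)$ excluded under ETH.
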